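# Which signed digraphs allow consensus under time-varying weights?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the signed digraphs on which repelling Laplacian dynamics can be driven to consensus by time-varying weights of prescribed signs. Each arc is weighted independently, with no a priori bound on its magnitude. On an arbitrary digraph there are only two obstructions: the lack of a rooted spanning tree, and an invariant cone in certain exterior powers of the disagreement space of a component. A finite colouring game decides whether such a cone exists. For 3-connected digraphs, and for connected undirected graphs with the two directions of each edge weighted independently, we reduce the criterion to four explicit graph conditions. When there is no obstruction, periodic weights give any exponential rate, even on some digraphs where all constant weights fail. We also give conditions for exact average consensus. In discrete time, with unrestricted self-weights, finite-time consensus is possible exactly when there is a rooted spanning tree and every strongly connected component, other than a single root node, contains the tail of a positive arc.

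## I. Introduction

In a cooperative network, the graph alone tells whether agreement is possible: it must contain a rooted spanning tree [2]. With antagonistic links there are two standard models, the opposing and the repelling Laplacian [3]. The first is governed by structural balance [4]. For the second, stability depends on the magnitudes of the weights, and the role of the graph is less clear.

Fontan, Wang, Hong, Shi and Altafini [1] analyse repelling Laplacians on digraphs through eventual positivity. They give consensus conditions for a given Laplacian and for a given switching family, and they show that switching can destroy consensus. Their work suggests the converse question. Switching might also create consensus, and one would like to know on which signed digraphs it can.

For constant symmetric weights, the positive edges must form a connected spanning subgraph [5], [6]. For constant weights on digraphs one meets the study of sign patterns that allow eventual positivity [7], [8], where partial criteria are available. Even for zero patterns, the known graphical stability conditions leave a gap [9]. With time-varying weights of unrestricted sign, a connected network can realize every linear map of positive determinant [10]. That argument uses the reversibility of the controls, which fixed signs remove.

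This paper has two aims:

1. to give a necessary and sufficient condition, valid for every signed digraph, for the existence of time-varying weights that achieve consensus (Theorems 1 and 3);
2. to make the continuous-time condition explicit for 3-connected digraphs and connected undirected graphs (Theorem 2).

In these two classes, suppose that the positive arcs alone do not contain a rooted spanning tree. Consensus is then still achievable, except in four cases:

- the graph is structurally balanced;
- no agent listens to both a friend and an enemy;
- the graph is antibalanced and its positive subgraph has $n-1$ closed components, where $n$ is the number of agents;
- the graph is an undirected cycle.

In [1], a Perron–Frobenius property on the state space yields consensus. Here a Perron–Frobenius property on an exterior power of the disagreement space prevents it. Cones in exterior powers are familiar from totally positive and $k$-positive systems [11], [12]. Castelani et al. [13] showed that they are the obstruction to controllability on the special linear group, and we use their theorem in Section IV. A related principle, that domination limits the contraction of matrix products, appears in [14]. When all arcs are positive, our game reduces to a parity question for graph puzzles [15] and flow semigroups [16], from which we borrow the exchange of tokens at a branching node.

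Section II fixes the terminology. Section III states the consensus results, and Section IV treats average consensus. The proofs are in the appendices.

## II. Preliminary material

*Notation.* The standard basis of $\mathbb R^n$, $n\ge2$, is $\delta_1,\dots,\delta_n$. The indicator vector of a set $B$ is $\mathbf 1_B$, and $\rho$ denotes the spectral radius. The *disagreement space* is $V=\mathbb R^n/\operatorname{span}(\mathbf 1)$. We use the same symbols for vectors and matrices and for the objects they induce on $V$. All cones are closed and convex.

### A. Signed graphs and signed Laplacians

A signed digraph $\mathcal G$ has nodes $1,\dots,n$ and arcs $e$ with signs $s_e=\pm1$. An arc $e=(i\to j)$ means that its *tail* $i$ listens to its *head* $j$. Parallel arcs are allowed and loops are not. Put
$$c_e(x)=x_i-x_j,\qquad P_ex=c_e(x)\,\delta_i .$$
Each $P_e$ is a projection of rank one, both on $\mathbb R^n$ and on $V$. For weights $\kappa_e\ge0$, the repelling Laplacian is
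$$L=\sum_e s_e\kappa_eP_e .$$

An *undirected* signed graph is a simple graph in which each edge stands for two opposite arcs of the same sign. The two arcs have independent weights.

We use the following terms.

- $\mathcal G$ has a *rooted spanning tree* if some node is reachable from every node.
- $\mathcal G$ is *3-connected* if $n\ge4$ and it remains strongly connected after the deletion of any set of at most two nodes.
- $\mathcal G$ is *balanced* (structurally balanced) if there is $\sigma\in\{\pm1\}^n$ with $s_e=\sigma_i\sigma_j$ for all $e=(i\to j)$.
- $\mathcal G$ is *antibalanced* if the digraph $-\mathcal G$, obtained by reversing all signs, is balanced.
- A node is *mixed* if it is the tail of arcs of both signs.
- A *closed class* is a strongly connected component of the positive subgraph that no positive arc leaves. The number of closed classes is $q=q(\mathcal G)$.

Thus $q=1$ exactly when the positive arcs contain a rooted spanning tree, and $q=n$ exactly when there are no positive arcs. If $\mathcal G$ is strongly connected and $q\ge2$, some negative arc leaves each closed class. Every closed class with at least two nodes then contains a mixed node.

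Let $C$ be a strongly connected component of $\mathcal G$. If no arc leaves $C$ and $|C|\ge2$, its *block* is the subgraph on $C$. If some arcs leave $C$, its block also has one extra node, to which those arcs are redirected. A single node without outgoing arcs gives no block. A strongly connected digraph is its own only block.

### B. Positivity in exterior powers

Let $1\le r\le n-1$. Since $P_e$ has rank one,
$$\Lambda^r(I+tP_e)=I+t\hat P_e,\qquad \hat P_e\,\omega=\delta_i\wedge\iota_{c_e}\omega\quad(\omega\in\Lambda^rV),\tag{1}$$
where $\iota$ is the interior product. The additive compound $\hat P_e$ is the extension of $P_e$ as a derivation. It projects onto $\delta_i\wedge\Lambda^{r-1}V$ along $\Lambda^r\ker c_e$. Define
$$R_e=\begin{cases}I-\hat P_e,& s_e=+1,\\ \hat P_e,& s_e=-1.\end{cases}$$

**Definition 1.** A block is *$r$-positive* if some cone $K\subset\Lambda^rV$, different from $\{0\}$ and from $\Lambda^rV$, is invariant under all the $R_e$.

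**Lemma 1.** *Any such cone is pointed and has nonempty interior.*

The proof is in Appendix A.

### C. A colouring game

A *negative forest* is a set of negative arcs with distinct tails and no directed cycle. Every block has a negative forest of size $q-1$, because a rooted spanning tree must leave each closed class that does not contain the root.

**Definition 2.** Fix a negative forest of size $r$. The *game of order $r$* uses $r+1$ colours. Initially each tail of the forest has a colour of its own, and the remaining nodes share the last colour. There are two kinds of moves.

- *Positive arc $i\to j$.* Node $i$ takes the colour of $j$, provided that no colour disappears.
- *Negative arc $i\to j$, with ends of different colours.* All nodes **other than** $i$ that have the colour of $i$ take the colour of $j$.

The game is *winnable* if one can reach the initial colouring with its colours permuted by an odd permutation.

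**Lemma 2.** *A block with a negative forest of size $r$ is $r$-positive if and only if the game of order $r$ is not winnable. In particular, winnability does not depend on the forest. It can be decided in time $n^{O(r)}$.*

The proof is in Appendix A.

## III. Consensus under time-varying weights

### A. Problem formulation

Let $L(t)$ be the Laplacian with weights $\kappa_e(t)\ge0$. We consider two protocols.

1. **Continuous-time protocol**, with locally integrable weights:
$$\dot x=-L(t)x.\tag{2}$$
2. **Discrete-time protocol:**
$$x(t+1)=W(t)x(t),\qquad W(t)=I-L(t).\tag{3}$$
No sign is imposed on the diagonal of $W(t)$.

A protocol *achieves consensus* if every solution converges to a multiple of $\mathbf 1$. The weights may not depend on $x(0)$.

**Problem of interest:** characterize the signed digraphs for which some choice of weights achieves consensus.

### B. Continuous-time protocol

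**Theorem 1.** *For any signed digraph $\mathcal G$, the following are equivalent.*

1. *Some weights make (2) achieve consensus.*
2. *For every $\lambda>0$, some strictly positive, piecewise constant, periodic weights make (2) achieve consensus with error $O(e^{-\lambda t})$.*
3. *$\mathcal G$ has a rooted spanning tree, and no block $\mathcal H$ is $r$-positive for any $1\le r<q(\mathcal H)$.*
4. *$\mathcal G$ has a rooted spanning tree, and on every block $\mathcal H$ the games of all orders $1\le r<q(\mathcal H)$ are winnable.*

The proof is in Appendix A. Without negative arcs, the theorem reduces to the classical spanning tree condition. For two large classes of signed graphs, the games can be solved in closed form.

**Theorem 2.** *Let $\mathcal G$ be a 3-connected signed digraph or a connected undirected signed graph. No choice of weights makes (2) achieve consensus if and only if $q\ge2$ and at least one of the following holds:*

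- *(a) $\mathcal G$ is balanced;*
- *(b) $\mathcal G$ has no mixed node;*
- *(c) $\mathcal G$ is antibalanced and $q=n-1$;*
- *(d) $\mathcal G$ is an undirected cycle.*

The proof is in Appendix B. These conditions can be tested in linear time.

**Example 1.** Take an undirected triangle of mutual enemies, and attach a fourth agent to it by one positive edge. Here $q=3$ and (c) holds, so consensus is impossible. Now attach a fifth agent anywhere by one more positive edge. The positive subgraph still has three components, but none of (a)–(d) holds. Consensus can therefore be reached at any rate.

The next condition requires only strong connectivity.

**Proposition 1.** *Let $\mathcal G$ be strongly connected. Suppose that, for three distinct nodes, there are arcs $u\to v$ and $v\to w$ of one sign and an arc $v\to u$ of the other sign. Then $\mathcal G$ is not $r$-positive for any $1\le r\le n-2$, and the conditions of Theorem 1 hold.*

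The proof is in Appendix B.

**Example 2.** Take a directed ring $1\to2\to\dots\to n\to1$ of negative arcs, with $n\ge4$, and add the single positive arc $2\to1$. By Proposition 1, periodic weights achieve consensus.

No constant weights do. If $\kappa_i$ is the weight of the ring arc with tail $i$, then
$$f(z)=\det(zI+L)=p(z)\prod_{i=3}^n(z-\kappa_i)+\text{const}$$
for a quadratic $p$. By Rolle's theorem, $f'$ vanishes somewhere in the closed interval between $\kappa_3$ and $\kappa_4$. Consensus would make $f(z)/z$ a Hurwitz polynomial, and hence would give $f'>0$ on $[0,\infty)$.

### C. Discrete-time protocol

In discrete time an agent may overshoot a friend. This removes every invariant cone.

**Theorem 3.** *For any signed digraph $\mathcal G$, the following are equivalent.*

1. *Some weights make (3) achieve consensus.*
2. *Some weights make (3) achieve consensus in finitely many steps.*
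3. *$\mathcal G$ has a rooted spanning tree and every block has a positive arc.*

The proof is in Appendix A.

## IV. Extension to average consensus

Theorem 1 involves only the orders $r<q$. If the higher orders are also free of cones, the consensus value can be prescribed.

**Theorem 4.** *Let $\mathcal G$ be strongly connected, with $n\ge3$ and with arcs of both signs. The following are equivalent.*

1. *Every matrix $M$ with $M\mathbf 1=\mathbf 1$ and $\det M>0$ is a transition matrix of (2) for some piecewise constant weights $\kappa_e(t)\ge0$.*
2. *$\mathcal G$ is not $r$-positive for any $1\le r\le n-2$.*

**Corollary 1.** *Let $\mathcal G$ be as in Proposition 1, or let it be a connected undirected signed graph that is not balanced, not antibalanced and not a cycle. Then the conditions of Theorem 4 hold, and some periodic weights make the transition matrix of (2) converge to $\mathbf 1\mathbf 1^\top/n$.*

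The proofs are in Appendix C. On these graphs the agents can compute their exact average, and the transition matrix is entrywise positive for all large times. This is the time-varying form of the eventual positivity studied in [1]. It applies in particular to Example 2.

## V. Conclusions

Whether time-varying weights of fixed signs can produce consensus is a finite combinatorial question on every signed digraph. The answer is explicit in discrete time. In continuous time it is explicit for 3-connected digraphs and for connected undirected graphs. For other digraphs our test takes polynomial time when the number of closed classes in each block is bounded. We do not know whether a polynomial test exists without that bound.

## Appendix A. General digraphs

**Proof of Lemma 1.** Write $P_{ij}=\delta_i(\delta_i-\delta_j)^\top$. For distinct $i,j,k$,
$$[P_{ij},P_{jk}]=P_{ij}-P_{ik}.$$
The Lie algebra generated by the $P_e$ therefore contains $P_{ik}$ whenever $k$ is reachable from $i$. For a strongly connected block, it consists of all matrices with zero row sums. For a block with an extra node, it consists of those whose row at that node also vanishes.

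In both cases it induces all of $\mathfrak{gl}(V)$, which acts irreducibly on $\Lambda^rV$. The subspaces $K\cap(-K)$ and $K-K$ are invariant under every $\hat P_e$. Hence the first is zero and the second is the whole space. ∎

**Proof of Lemma 2.** To a colouring $\gamma$ with colour classes $B_0,\dots,B_r$, associate
$$\omega(\gamma)=\mathbf 1_{B_1}\wedge\dots\wedge\mathbf 1_{B_r}\in\Lambda^rV.$$
This vector is nonzero exactly when all colours occur. Since $\sum_k\mathbf 1_{B_k}=0$ in $V$, permuting the colours multiplies it by the sign of the permutation. Two nonzero vectors of this form are proportional only if their partitions coincide, because the span of the indicator vectors determines the partition.

We claim that $R_e\omega(\gamma)=\omega(\gamma')$ if the move $e$ is allowed and produces $\gamma'$, and that $R_e\omega(\gamma)=0$ otherwise. For positive $e=(i\to j)$, this holds because $R_e=\Lambda^r(I-P_e)$ and $I-P_e$ replaces $x_i$ by $x_j$. For negative $e$ with ends of the same colour, $\iota_{c_e}\omega(\gamma)=0$. Otherwise we may relabel so that $i\in B_1$ and $j\in B_0$. Then
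$$R_e\omega(\gamma)=\delta_i\wedge\mathbf 1_{B_2}\wedge\dots\wedge\mathbf 1_{B_r}=\omega(\gamma').$$

Number the forest arcs $e_1,\dots,e_r$, with tails $i_1,\dots,i_r$, so that the head of $e_k$ is not among $i_1,\dots,i_k$. The initial colouring has vector $\omega_0=\delta_{i_1}\wedge\dots\wedge\delta_{i_r}$. Since $c_{e_k}(\delta_{i_l})=0$ for $l<k$, induction shows that every vector in the image of $R_{e_k}\cdots R_{e_1}$ is divisible by $\delta_{i_1}\wedge\dots\wedge\delta_{i_k}$. Each $R_{e_k}$ fixes $\omega_0$. Thus, for some functional $\varphi$,
$$E:=R_{e_r}\cdots R_{e_1}=\omega_0\,\varphi,\qquad\varphi(\omega_0)=1.\tag{4}$$

Suppose that $K$ is as in Definition 1. It has interior, so $EK\neq\{0\}$, and hence
$$\omega_0\in K\quad\text{or}\quad-\omega_0\in K.\tag{5}$$
A winning sequence maps $\omega_0$ to $-\omega_0$. Since $K$ is pointed, there is no such sequence.

Conversely, suppose that the game is not winnable, and let $Q$ be any product of the $R_e$. The vector $EQ\omega_0=\varphi(Q\omega_0)\omega_0$ is zero or belongs to a reachable colouring. It therefore equals $0$ or $\omega_0$. The vectors $Q\omega_0$ thus generate a nonzero invariant cone contained in $\{\varphi\ge0\}$.

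For the time bound, the transposed argument gives $\varphi=c_{e_1}\wedge\dots\wedge c_{e_r}$. By (4), the game is winnable exactly when $\varphi Q=-\varphi$ for some $Q$. Each $R_e^\top$ sends a wedge of $r$ coordinate differences to another such wedge or to zero. This is immediate for positive $e$. For negative $e$, first subtract factors from one another so that the coordinate of the tail occurs in at most one factor. It therefore suffices to search a graph with $n^{O(r)}$ vertices. ∎

**Proof of Theorem 1.** Statement 2 implies statement 1, and statements 3 and 4 are equivalent by Lemma 2.

*Reduction to blocks.* Without a rooted spanning tree there are two components that no arc leaves. They can be initialized at different constants, so consensus fails. Assume from now on that a rooted spanning tree exists. Every transition matrix is then block triangular on $V$. Its diagonal blocks are the transition matrices of the blocks of $\mathcal G$ on their own disagreement spaces, and they depend on disjoint sets of weights.

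Activating a single arc produces the *elementary factors*
$$I-tP_e\quad(s_e=+1,\ 0\le t<1),\qquad I+tP_e\quad(s_e=-1,\ t\ge0).$$
By (1), their $r$th exterior powers are, respectively,
$$(1-t)I+tR_e\qquad\text{and}\qquad I+tR_e.\tag{6}$$
A cone is invariant under all of these exactly when it is invariant under all the $R_e$. By approximation with step functions and the Lie product formula, every transition matrix is a limit of products of elementary factors.

*1 ⇒ 3.* Suppose that a block has an invariant cone $K$ of order $r<q$, and work in that block. Let $\Phi$ be a product of elementary factors, and let $\Phi_+$ be the same product with the factors of negative arcs deleted.

By (6), both $\Lambda^r\Phi_+$ and $\Lambda^r\Phi-\Lambda^r\Phi_+$ map $K$ into itself. The spectral radius is monotone in the order defined by a pointed cone with interior [17, Ch. 1]. Hence
$$\rho(\Lambda^r\Phi)\ge\rho(\Lambda^r\Phi_+).\tag{7}$$
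The matrix $\Phi_+$ is stochastic and has $q$ disjoint closed sets of states. Its eigenvalue $1$ therefore has multiplicity at least $q-1\ge r$ on $V$. The right side of (7) is thus at least $1$, which gives $\rho(\Phi|_V)\ge1$. By continuity this holds for every transition matrix, so the transition matrices cannot tend to zero on $V$.

*3 ⇒ 2.* Work in one block. Let $\mathcal T$ be the semigroup of maps of $V$ generated by the elementary factors, now also allowing $t=1$ for positive arcs. It is path connected, since all parameters can be shrunk to zero.

Let $M\in\mathcal T$ have minimal rank $r$. Choose one node in each closed class. Copying values along positive paths gives every node the value of a chosen node, so $r\le q-1$.

Suppose that $r\ge1$. Then $\Lambda^rM=\xi\psi$ for a nonzero vector $\xi$ and a nonzero functional $\psi$. For every $g\in\mathcal T$, minimality gives
$$0\ne\Lambda^r(MgM)=\psi\big((\Lambda^rg)\xi\big)\,\Lambda^rM.$$
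Since $\mathcal T$ is connected, $\psi((\Lambda^rg)\xi)$ has constant sign. The vectors $(\Lambda^rg)\xi$ therefore generate a nonzero invariant cone contained in a half-space. This contradicts statement 3, so $M=0$.

Replacing the parameters $t=1$ of positive arcs by slightly smaller ones gives transition matrices of the block that are arbitrarily small on $V$. Rescale time so that each block completes its schedule on $[0,1]$, and run the blocks simultaneously. The resulting transition matrix of $\mathcal G$ can be given spectral radius less than $e^{-\lambda}$ on $V$. This persists if a small positive constant is added to all weights.

Repeat the schedule periodically. The disagreement is $O(e^{-\lambda t})$, and hence so is $\dot x$. Thus $x(t)$ converges to a multiple of $\mathbf 1$ at that rate. ∎

**Proof of Theorem 3.** The reduction to blocks is unchanged, and statement 2 implies statement 1. If a block has no positive arc, each of its updates is the identity plus an ordinary Laplacian. All eigenvalues then have real part at least $1$, so the determinant on $V$ has modulus at least $1$. This proves 1 ⇒ 3.

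For 3 ⇒ 2, apply the minimal-rank argument in each block to the connected semigroup generated by all $I-ts_eP_e$ with $t\ge0$. A minimal rank $r\ge1$ would give an invariant cone $K\subset\Lambda^rV$, which is pointed and has interior by Lemma 1.

For a positive arc $e$, letting $t\to\infty$ shows that $-\hat P_e$ preserves $K$. So does its square $\hat P_e$. Hence $\hat P_eK=\{0\}$, which is impossible because $K$ has interior and $\hat P_e\neq0$.

Each block therefore has a finite product that vanishes on its disagreement space. Running these products simultaneously, padded with identities, gives a nilpotent map of $V$. Finitely many repetitions yield consensus. ∎

## Appendix B. Explicit conditions

We first record the operations that preserve positivity. Passing to a strongly connected spanning subgraph is evidently one of them.

**Lemma 3.** *Let $\mathcal G$ be strongly connected and $r$-positive.*

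1. *(Duality.) If $r\le n-2$, then $-\mathcal G$ is $(n-1-r)$-positive.*
2. *(Contraction.) Let $A$ be a set of nodes that is strongly connected by positive arcs. Form $\mathcal G/A$ by merging $A$ into one node and dropping loops. If $\mathcal G/A$ has more than $r$ nodes, it is $r$-positive.*
3. *(Elimination.) Let $r\ge2$, and let $a$ be the tail of a negative arc. For each arc $i\to a$ and each negative arc $a\to j$ with $j\ne i$, add to $\mathcal G-a$ an arc $i\to j$ with the sign of $i\to a$. Every strongly connected spanning subgraph of the result is $(r-1)$-positive.*

*Proof.* Let $K$ be an invariant cone.

(1) The wedge product pairs $\Lambda^rV$ perfectly with $\Lambda^{n-1-r}V$. Since $P_e$ has trace one,
$$\hat P_e\omega\wedge\eta+\omega\wedge\hat P_e\eta=\omega\wedge\eta.$$
The adjoint of $\hat P_e$ is therefore $I-\hat P_e$, and the dual cone of $K$ is invariant for $-\mathcal G$.

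(2) The disagreement space of $\mathcal G/A$ is the subspace $V_A$ of vectors that are constant on $A$. For $i\in A$, let $\Pi_i$ give every node of $A$ the value $x_i$. This projection onto $V_A$ is a product of maps $I-P_f$ with $f$ positive, so $\Lambda^r\Pi_i$ preserves $K$. In particular, the pointed cone $K\cap\Lambda^rV_A$ is nonzero.

Let $e$ be an arc of $\mathcal G/A$. If its original tail is outside $A$, its operator is the restriction of $R_e$. If its original tail is $i\in A$, then $\Pi_i(I+tP_e)$ restricts to the corresponding map of $\mathcal G/A$. By (1), its operator is then the restriction of $(\Lambda^r\Pi_i)R_e$. All these operators preserve $K\cap\Lambda^rV_A$.

(3) The disagreement space of the remaining nodes is $V'=V/\operatorname{span}(\delta_a)$. The cone
$$K'=\{\eta\in\Lambda^{r-1}V':\ \delta_a\wedge\eta\in K\}$$
is pointed. It is nonzero because $R_fK\neq\{0\}$ for a negative arc $f$ with tail $a$. If $e$ avoids $a$, then $R_e(\delta_a\wedge\eta)=\delta_a\wedge R_e\eta$.

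Now let $e=(i\to a)$, let $f=(a\to j)$ be negative with $j\ne i$, and let $e'=(i\to j)$ be the added arc. Represent $\eta$ in $\Lambda^{r-1}\ker c_f$. Since $P_e=P_{e'}$ on $\ker c_f$,
$$\hat P_e(\delta_a\wedge\eta)=-\delta_i\wedge\eta+\delta_a\wedge\hat P_{e'}\eta.$$
The projection $R_f$ annihilates the first term and fixes multiples of $\delta_a$. For either sign of $e$, it follows that $R_fR_e(\delta_a\wedge\eta)=\delta_a\wedge R_{e'}\eta$. Hence $K'$ is invariant. ∎

**Proof of Proposition 1.** By duality, we may assume that $u\to v$ and $v\to w$ are negative. Put $y=\delta_u+\delta_v$ and $U=\{x\in V:x_u=x_v=x_w\}$.

The map $I-P_{vu}$ sends $\delta_u$ to $y$, and sends $V$ onto $\operatorname{span}(y)\oplus U$. The image of $R_{vu}R_{uv}$ is therefore $y\wedge\Lambda^{r-1}U$. This space is nonzero for $r\le n-2$, so an invariant cone would contain a nonzero vector $y\wedge\eta$ with $\eta\in\Lambda^{r-1}U$.

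The three projections $P_e$ vanish on $U$. Applying $R_{vw}$, $R_{uv}$ and $R_{vu}$ in turn gives
$$y\wedge\eta\ \mapsto\ \delta_v\wedge\eta\ \mapsto\ -\delta_u\wedge\eta\ \mapsto\ -y\wedge\eta,$$
which contradicts pointedness. Since there is a positive arc, $q\le n-1$, and Theorem 1 applies. ∎

### Cones of order one

Let $\mathcal G$ be strongly connected, with a negative arc and an invariant cone $K\subset V$ as in Definition 1. For distinct nodes, write $u\succ w$ if $x_u\ge x_w$ for all $x\in K$. Since $K$ has interior, this is a strict partial order. The following rules hold, and so do their mirror images with $\prec$.

- **(O1)** If $u\succ w$, and $u\to u'$ is positive with $u'\ne w$, then $u'\succ w$.
- **(O2)** If $u\succ w$ and $u\to u'$ is negative, then $u\succ u'$.
- **(O3)** The ends of a negative arc are comparable.

The first two follow by applying $x_u-x_w$ to $R_ex$. The third holds because $P_eK\subset K$ and $K$ contains no line.

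By these rules, the set of nodes comparable with some other node is nonempty and no arc leaves it. It therefore contains every node.

By (O2), the tail $u$ of a negative arc is either maximal or minimal. Set $\tau(u)=1$ or $-1$ accordingly. The *sign* of a walk is the product of the signs of its arcs.

- **(O4)** If a simple path starts at $u$ with a negative arc and ends at the tail $v$ of a negative arc, its sign is $\tau(u)\tau(v)$.

To see this, cut the path before each negative arc. Each piece is one negative arc followed by positive ones. If its first node is maximal, (O3) and (O1) place its last node below the first, so the last node is minimal. The other case is symmetric.

**Lemma 4.** *Let $\mathcal G$ be 3-connected and 1-positive, with a mixed node. Then either $\mathcal G$ is balanced, or some node $w$ has only negative outgoing arcs and $\mathcal G-w$ has only positive arcs. If $q\ge2$, then $\mathcal G$ is balanced.*

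*Proof.* Suppose first that $Z=\{z:u\succ z\succ w\}$ is nonempty for some $u,w$. Nodes of $Z$ have only positive outgoing arcs, and by (O1) these end in $Z\cup\{u,w\}$. Since $\mathcal G-\{u,w\}$ is strongly connected, $Z$ contains all other nodes.

If $u\to y$ were positive, choose $z\in Z\setminus\{y\}$. Then $y\succ z$. Following a path from $y$ to $w$ in $\mathcal G-\{u,z\}$, rule (O1) gives $w\succ z$, a contradiction. So $u$ has no positive outgoing arc, and by symmetry neither has $w$. There is then no mixed node, contrary to the hypothesis.

The nodes therefore split into a set $X$ of maximal nodes and a set $D$ of minimal nodes. Negative arcs join $X$ and $D$. If no positive arc does, $\mathcal G$ is balanced.

Otherwise, by symmetry, there is a positive arc $u\to w$ with $u\in X$ and $w\in D$. By (O1), $w$ is the only node below $u$. Let $Y\subset X$ be the set of nodes that have $w$, and no other node, below them. Suppose that an arc $z\to y$ has $y\in Y$ and $z\notin Y\cup\{w\}$.

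- If $z\in X$, the arc is positive and $z\succ w'$ for some $w'\ne w$. Then (O1) gives $y\succ w'$.
- If $z\in D$, then $y\succ z$. For a negative arc this is (O3). For a positive arc, any node other than $y$ above $z$ would be above $y$, by (O1), and $y$ is maximal.

Both cases contradict $y\in Y$. Since $\mathcal G-w$ is strongly connected, $Y$ contains all nodes except $w$. Thus $\mathcal G-w$ has only positive arcs. A positive arc $w\to y$ would put $y$ below the other nodes of $Y$, so there is none.

In this situation the only possible closed classes are $\{w\}$ and $Y$. If $q\ge2$, no positive arc enters $w$, and $\mathcal G$ is balanced. ∎

**Lemma 5.** *A connected undirected signed graph that has a negative edge and is 1-positive is balanced or is a cycle.*

*Proof.* The closed classes are the components of the positive subgraph.

Let $q\ge2$. If a negative edge joins two classes, (O3) and (O1) place one class entirely above the other. Every class meets such an edge, at a node that is maximal or minimal. Hence no class is both above one class and below another, and the classes split into upper and lower ones. Every negative edge joins a maximal node to a minimal node, and so joins an upper class to a lower class. The graph is balanced.

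Let $q=1$, and put two tokens on nodes $u\succ w$. By (O1), the relation persists as the tokens slide along positive edges without colliding. If the positive subgraph is a cycle, or has a node of degree at least three, the tokens can be exchanged, which is impossible. The positive subgraph is therefore a path, and sliding the tokens shows that $\succ$ is the linear order along it. Only the two ends of the path can meet a negative edge, so the graph is a cycle. ∎

### Cones of intermediate order

**Lemma 6.** *A 3-connected signed digraph with a mixed node is not $r$-positive for any $2\le r\le\min(q-1,n-3)$.*

*Proof.* Take a counterexample with $r$ minimal, and let $A$ be a smallest closed class. Contract $A$ and eliminate the resulting node, whose outgoing arcs are all negative. Call the result $\mathcal G'$. It is strongly connected, and it is $(r-1)$-positive by Lemma 3.

The other closed classes remain closed classes, so $q(\mathcal G')\ge q-1\ge r$. The digraph $\mathcal G'$ has at least $r+2$ nodes: it has $n-1$ nodes if $|A|=1$, and at least $2(q-1)\ge2r$ nodes otherwise. It is 3-connected, because each passage of a simple path through $A$ is replaced by an arc.

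By 3-connectivity, $A$ has at least three in-neighbours and three out-neighbours outside $A$. There is also a mixed node outside $A$. Indeed, a singleton closed class is not mixed, and if $|A|\ge2$ then every closed class contains a mixed node. Since each arc into $A$ is replaced by arcs with the same tail and sign, that node is mixed in $\mathcal G'$.

Minimality now forces $r=2$. By Lemma 4, $\mathcal G'$ is balanced, with signature $\sigma$, say.

Given two out-neighbours $j,j'$ of $A$, choose an in-neighbour $i\notin\{j,j'\}$. In $\mathcal G'$ there are arcs $i\to j$ and $i\to j'$ of the same sign, so $\sigma_j=\sigma_{j'}$. Extend $\sigma$ to $A$ by this common value. In $\mathcal G$, the equation $s_e=\sigma_i\sigma_j$ then holds for every arc with tail outside $A$ and for every positive arc inside $A$. It fails for every arc leaving $A$. Consequently:

> (∗) A closed walk that leaves $A$ exactly once, and uses only positive arcs inside $A$, is negative.

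Since $q\ge3$, there are two further closed classes $B$ and $C$. Let $v\in B$ be the tail of a negative arc. The digraph $\mathcal G-v$ is strongly connected, and it is 1-positive by Lemma 3(3).

In $\mathcal G-v$, take a shortest path from $A$ to $C$ and a shortest path from $C$ to $A$. They begin with negative arcs, at nodes $a\in A$ and $c\in C$. Extend the first to $c$ by a positive path inside $C$, and the second to $a$ by a positive path inside $A$. Both extended paths are simple, so by (O4) both have sign $\tau(a)\tau(c)$. Together they form a positive closed walk, contradicting (∗). ∎

**Lemma 7.** *A connected undirected signed graph with a node of degree at least three is not $r$-positive for any $2\le r\le n-3$.*

*Proof.* By passing to a spanning tree that contains three edges at that node, it suffices to treat trees. Take a counterexample with $n$ minimal. Put $r^*=n-1-r\ge2$, and fix a claw with centre $0$ and outer nodes $1,2,3$.

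*Step 1: if $r=2$, the claw has at most one negative edge.* Suppose that the edges $01$ and $02$ are negative, and start the game from the forest $\{1\to0,\,2\to0\}$. We write a colouring as five letters: the colours of $0,1,2,3$, followed by the common colour of all other nodes. Such nodes exist because $n\ge5$. The label $ij$ denotes the move along $i\to j$.

If $03$ is negative, the following sequence wins:
$$abcaa\xrightarrow{01}abcbb\xrightarrow{30}aacba\xrightarrow{02}accbc\xrightarrow{10}acaba\xrightarrow{03}acbbb\xrightarrow{20}acbaa.$$
If $03$ is positive, we have the two sequences
$$abcaa\xrightarrow{01}abcbb\xrightarrow{30}abcab\xrightarrow{02}abccb\xrightarrow{10}abcca\xrightarrow{03}cbcca\xrightarrow{01}cbbba\xrightarrow{20}ccbca,$$
$$abcaa\xrightarrow{02}abccc\xrightarrow{30}abcac\xrightarrow{01}abcbc\xrightarrow{20}abcba\xrightarrow{03}bbcba.$$
Their final colourings differ by a transposition, so their vectors are opposite. By (5), the invariant cone would contain a line.

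*Step 2: $n\ge6$.* If $n=5$, then $r=r^*=2$. Step 1 applies both to the tree and, by duality, to its negative. This is impossible for a claw with three edges.

*Step 3: reduction.* By Lemma 3, contracting a positive edge preserves $r$ and lowers $r^*$ by one. By duality, contracting a negative edge preserves $r^*$ and lowers $r$ by one. A node of degree at least three survives unless the contracted edge belongs to the claw and ends in a leaf.

If $r,r^*\ge3$, contracting any edge outside the claw gives a smaller counterexample. By duality, we may therefore assume that $r=2$ and $r^*\ge3$. By minimality, every positive edge then belongs to the claw and ends in a leaf. By Step 1, two claw edges, say $01$ and $02$, are positive. It follows that $03$ is negative and is followed by a negative edge $34$.

By Step 2, the subtree on $\{0,1,2,3,4\}$ is not 2-positive. Its game with forest $\{0\to3,\,3\to4\}$ thus has a winning sequence. Let $Q$ be the corresponding product of operators for the whole tree. By (4), $EQ\omega_0=\mu\omega_0$ for some scalar $\mu$. Forgetting the coordinates outside the subtree commutes with these operators and does not annihilate $\omega_0$. Hence $\mu=-1$, and by (5) the invariant cone again contains a line. ∎

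### Proof of Theorem 2

*The listed conditions prevent consensus.* Let $q\ge2$.

(a) There is a negative arc, so $\sigma$ takes both values. The cone
$$\{x\in V:\ x_u\ge x_w\ \text{ whenever }\sigma_u=1,\ \sigma_w=-1\}$$
is invariant under every $R_e$. Thus $\mathcal G$ is 1-positive, and Theorem 1 applies.

(b) The closed classes are exactly the single nodes that are tails of negative arcs. A spanning tree rooted at one of them contains a negative forest of size $q-1$. In the corresponding game these $q$ nodes start with distinct colours, and no move recolours any of them. The game is not winnable.

(c) There is a positive arc, so $-\mathcal G$ is balanced and has a negative arc. It is 1-positive by the cone in (a). By duality, $\mathcal G$ is positive of order $n-2=q-1$.

(d) Here $q$ is the number of negative edges. If $q$ is even, (a) applies. If $q$ is odd, number the nodes cyclically. After changing the signs of suitable coordinates, the off-diagonal entries of every $-L$ are nonnegative, except for the entries $(1,n)$ and $(n,1)$, which are nonpositive.

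In these coordinates, use the basis $\delta_i\wedge\delta_j$, $i<j$, of $\Lambda^2\mathbb R^n$. Replacing an index $1$ by $n$, or conversely, reverses the order of the two factors. The second additive compound of $-L$ therefore has nonnegative off-diagonal entries (compare [11], [12]), and the orthant is invariant.

The comparison (7) now applies on $\Lambda^2\mathbb R^n$, where $\rho(\Lambda^2\Phi_+)\ge1$ because $q\ge2$. Every transition matrix thus has two eigenvalues whose product has modulus at least $1$. Its spectral radius on $V$ is then at least $1$.

*There are no other obstructions.* Suppose that consensus is impossible and that (b) fails. By Theorem 1, $\mathcal G$ is $r$-positive for some $1\le r\le q-1$, so $q\ge2$. Since there is a mixed node, arcs of both signs occur and $q\le n-1$.

Let $\mathcal G$ be undirected, not balanced and not a cycle. Paths are balanced, so some node has degree at least three. Lemmas 5 and 7 leave only $r=n-2$, which forces $q=n-1$. By duality $-\mathcal G$ is 1-positive, and by Lemma 5 it is balanced. This is (c).

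Let $\mathcal G$ be 3-connected and not balanced. Lemmas 4 and 6 again leave only $r=n-2$ and $q=n-1$. Apply Lemma 4 to $-\mathcal G$. Either (c) holds, or $\mathcal G$ has a node $w$ with only positive outgoing arcs such that $\mathcal G-w$ has only negative arcs.

In the second case, a mixed node $v$ has a positive arc to $w$, and $w$ has positive arcs to at least three nodes. If $w$ lies in a closed class, that class has at least four nodes. If it does not, neither $v$ nor $w$ lies in a closed class. Either way $q\le n-2$, a contradiction. ∎

## Appendix C. Average consensus

We use two known results.

- If $X_1,\dots,X_k$ generate the Lie algebra of a connected Lie group, then the semigroup generated by the $e^{tX_i}$, $t\ge0$, has nonempty interior [18].
- A connected subsemigroup of $SL(N,\mathbb R)$ with nonempty interior is either the whole group or preserves a cone, other than zero and the whole space, in some $\Lambda^r\mathbb R^N$ with $1\le r\le N-1$ [13].

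**Proof of Theorem 4.** Put $N=n-1\ge2$, and let $\Gamma$ be the connected group of matrices in statement 1. It induces $GL^+(V)$, which preserves no nonzero pointed cone in $\Lambda^rV$ for $1\le r<N$. This proves 1 ⇒ 2.

Assume statement 2. Let $S\subset\Gamma$ be the semigroup generated by the elementary factors, and let $\bar S$ be its image in $GL^+(V)$. By the proof of Lemma 1 and the first result above, $S$ has interior in $\Gamma$. Normalize the elements of $\bar S$ to determinant one and apply the second result. It shows that $\bar S$ contains a positive multiple of every element of $GL^+(V)$.

*Scalars.* Let $Z=\{\mu>0:\mu I\in\bar S\}$. Multiplying an interior point of $\bar S$ by a suitable multiple of its inverse shows that the semigroup $Z$ contains an interval.

In a suitable basis of $V$, an elementary factor is $D=\operatorname{diag}(t,1,\dots,1)$. Here $t>0$ can be arbitrarily small for a positive arc and arbitrarily large for a negative arc. Choose $C\in\bar S$ proportional to a signed cyclic shift of this basis with determinant one. Then $(CD)^{2N}=t^2C^{2N}$ is a positive scalar matrix.

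So $Z$ contains numbers on both sides of $1$, as well as an interval. Hence $Z=(0,\infty)$ and $\bar S=GL^+(V)$.

*The kernel.* The kernel of $\Gamma\to GL^+(V)$ consists of the matrices $I+\mathbf 1c^\top$ with $c\perp\mathbf 1$. The vectors $c$ for which this matrix lies in $S$ form an additive semigroup $Z'$. Multiplying an interior point of $S$ by an element that inverts it on $V$ shows that $Z'$ contains a ball $B(c,\varepsilon)$ of $\mathbf 1^\perp$. We may take $c\ne0$. Then $B(kc,k\varepsilon)\subset Z'$ for all integers $k\ge1$.

Since $\bar S=GL^+(V)$ and $N\ge2$, there is $g\in S$ with $g^\top c=-c$. Choose $g'\in S$ that inverts $g$ on $V$, and write $g'g=I+\mathbf 1c_0^\top$. Then
$$g'(I+k\mathbf 1c^\top)g=I+\mathbf 1(c_0-kc)^\top .$$
Thus $c_0-kc\in Z'$, and $B(c_0,k\varepsilon)\subset Z'$ for every $k$. Hence $S$ contains the kernel, and $S=\Gamma$. ∎

**Proof of Corollary 1.** In the first case, statement 2 of Theorem 4 is Proposition 1. In the second case, the graph has edges of both signs and a node of degree at least three. Lemma 5 and duality exclude the orders $1$ and $n-2$, and Lemma 7 excludes the others.

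Now realize $M=\frac12I+\frac1{2n}\mathbf 1\mathbf 1^\top$ as a transition matrix and repeat the schedule periodically. Since $M^k\to\mathbf 1\mathbf 1^\top/n$ and every transition matrix fixes $\mathbf 1$, the claim follows. ∎

## References

[1] A. Fontan, L. Wang, Y. Hong, G. Shi and C. Altafini, "Multi-agent consensus over time-invariant and time-varying signed digraphs via eventual positivity," arXiv:2203.04215.

[2] L. Moreau, "Stability of multiagent systems with time-dependent communication links," *IEEE Trans. Automat. Control* 50, 2005.

[3] G. Shi, C. Altafini and J. S. Baras, "Dynamics over signed networks," *SIAM Review* 61, 2019.

[4] C. Altafini, "Consensus problems on networks with antagonistic interactions," *IEEE Trans. Automat. Control* 58, 2013.

[5] J. C. Bronski and L. DeVille, "Spectral theory for networks with attractive and repulsive interactions," arXiv:1303.0718.

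[6] D. Zelazo and M. Bürger, "On the robustness of uncertain consensus networks," arXiv:1408.4471.

[7] A. Berman et al., "Sign patterns that allow eventual positivity," *Electron. J. Linear Algebra* 19, 2010.

[8] M. Archer et al., "Potentially eventually exponentially positive sign patterns," *Involve* 6, 2013.

[9] D. Poças, G. Ramos and S. Pequito, "Graphical stability conditions for sparse matrix spaces: a two-sided gap," arXiv:2611.36120.

[10] Z. Costello and M. Egerstedt, "From global, finite-time, linear computations to local, edge-based interaction rules," *IEEE Trans. Automat. Control* 60, 2015.

[11] B. Schwarz, "Totally positive differential systems," *Pacific J. Math.* 32, 1970.

[12] E. Weiss and M. Margaliot, "A generalization of linear positive systems with applications to nonlinear systems: invariant sets and the Poincaré–Bendixson property," *Automatica* 123, 2021.

[13] E. V. Castelani, J. A. N. Cossich, A. J. Santana and E. C. Viscovini, "Invariant cones for semigroups and controllability of bilinear control systems," arXiv:2107.11475.

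[14] J. Bochi and I. D. Morris, "Continuity properties of the lower spectral radius," *Proc. London Math. Soc.* 110, 2015.

[15] R. M. Wilson, "Graph puzzles, homotopy, and the alternating group," *J. Combin. Theory Ser. B* 16, 1974.

[16] G. Horváth, C. L. Nehaniv and K. Podoski, "The maximal subgroups and the complexity of the flow semigroup of finite (di)graphs," arXiv:1705.09577.

[17] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*, SIAM, 1994.

[18] V. Jurdjevic, *Geometric Control Theory*, Cambridge University Press, 1997.
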